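# Informants Make Maximin Patrolling EXP-Complete in Green Security Games with Heterogeneous Attackers

Claude

*Autonomous unpublished manuscript*

## Abstract

Models of community engagement let a defender adjust her patrols to tips from informants. With many attackers there are exponentially many combinations of tips, and it has been unclear whether a good response can be represented compactly once attackers know they may be reported. We study this question for the maximin objective, in a one-shot game with additive payoffs and no scheduling constraints, where each attacker has his own payoffs and reachable targets and always attacks. Suppose one informant reports each attacker she knows independently with a fixed rational probability $w$. For $w=1$, a linear program gives the optimal response to any tips. For every $0<w<1$, we (i) prove that deciding whether a given utility can be guaranteed is EXP-complete, even with integer payoffs between $-1$ and $11$; (ii) prove that approximating the optimal utility to inverse-polynomial additive error is PSPACE-complete; (iii) show that strategies of that accuracy do not in general have polynomial-size circuits unless $\mathrm{PSPACE}=\Sigma_3^p$. For arbitrary reporting probabilities, we also give a polynomial-time mixture of routine and ambush patrols that secures $1/8$ of the optimal gain over not patrolling.

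## 1 Introduction

Conservation agencies protect large areas with few rangers, and many rely on local informants to learn where poachers will strike. A tip identifies one attack. It also competes with other tips for the same rangers, and it may say something about the attackers who were not reported. A patrol plan must weigh these effects for every combination of tips.

Huang et al. [12] introduced a security game for this setting. They pointed out that tips make the attacks interdependent and that the defender's strategy becomes an exponentially large table. For attackers who are aware of the informants, they gave a compact representation and an algorithm when there is one attacker. They did not solve the case of several.

A large table need not be a real obstacle. Standard security games have exponentially many patrols but can be solved through marginal coverage probabilities. Likewise, the best response to tips against the level-0 attackers of [12] is a simple ranking rule. One might expect a similar compression against informant-aware attackers.

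We show that no such compression is possible, under a standard complexity assumption, when the defender maximizes her worst-case utility against heterogeneous attackers. Our first contribution is that the exact problem is EXP-complete, already with one partially reliable informant and constant payoffs. It therefore has no polynomial-time algorithm, unconditionally. Without the informant, the same game is a small linear program.

Our second contribution concerns approximation. With inverse-polynomial additive error the problem is PSPACE-complete. Unless $\mathrm{PSPACE}=\Sigma_3^p$, some games have no polynomial-size circuit that patrols with this accuracy. This applies to every efficiently evaluated representation, including priority rules and neural networks, however much time is spent finding it.

The third contribution is that a constant fraction of the optimal gain is always easy to secure. It suffices to toss a coin between a suitably chosen routine patrol and an ambush on the most valuable reported attacks.

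## 2 Related Work and Background

Huang et al. [12] prove that selecting informants is NP-hard against level-0 attackers. Our lower bounds hold when there is nothing to select. Shen et al. [20] study a strategic informant in a three-player game and obtain a compact optimal plan by linear programming. Malacaria et al. [17] study sensor-dependent defenses on attack graphs, and De Nittis and Gatti [3] study multiple attacks in patrolling games with alarms.

Without tips, Korzhyk et al. [14] compute Nash equilibria with multiple attacks in polynomial time, and Xu [21] reduces zero-sum security games to the defender's best-response problem. The closest lower bounds concern information leakage. Alon et al. [1] study games in which part of a realized action leaks. Xu et al. [22] show that the defender oracle is NP-hard when the coverage of one target leaks to the attacker. We know of no earlier lower bound beyond NP-hardness for one-shot additive security games with tips or leakage.

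Zero-sum games whose payoffs are given by a circuit are EXP-complete [6], and refereed games characterize PSPACE and EXP [5]. There, a referee performs an arbitrary computation on both players' actions. Our game has no referee: its payoffs are listed explicitly and add over attacks.

Our proofs use interactive proofs [8, 16, 19], ramp secret sharing [2, 18], XOR masking of circuit wires [10], and the encoding of clauses by jobs from scheduling lower bounds [4]. The algorithmic results use multiplicative weights [7], run in polynomial space as in [9], assignment rounding [15], and a correlation-gap bound [23].

## 3 Model

There are targets $T=[n]$, a set $Y$ of $m$ attackers, and $r\in[n]$ defensive resources. Attacker $v$ attacks one target in his nonempty *range* $T_v\subseteq T$. If he attacks $i$, the defender receives $R^d_{vi}>0$ when $i$ is covered and $P^d_{vi}<0$ otherwise. Write $c_{vi}=R^d_{vi}-P^d_{vi}$. All inputs are rational.

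The set $U$ of recruited informants is fixed. As in [12], informant $u$ reports attacker $v$ with probability $w_{uv}$. Thus $v$ is reported with probability $w_v=1-\prod_{u\in U}(1-w_{uv})$, independently of other reports and of the targets chosen. The *tips* $\mathbf V$ list the reported attackers and their targets. If all $w_v\in\{0,w\}$, we call the game a *$w$-game*. Such a game needs only one informant.

A defender strategy $\pi$ maps tips to a coverage vector in
$$\mathcal P_r=\Big\{\mathbf x\in[0,1]^n:\sum_i x_i\le r\Big\}.$$
Against a profile $a\in\prod_v T_v$, her utility is
$$\mathrm{DefEU}(\pi,a)=\mathsf E\sum_{v}\big[P^d_{v,a_v}+c_{v,a_v}\,\pi_{a_v}(\mathbf V)\big].$$
The *guarantee* of $\pi$ is $\mathrm{DefEU}(\pi)=\min_a\mathrm{DefEU}(\pi,a)$, and $\mathrm{OPT}=\max_\pi \mathrm{DefEU}(\pi)$.

The guarantee is unchanged if the attackers may randomize, independently or jointly. $\mathrm{OPT}$ is also the Stackelberg value against an informant-aware team whose payoff is the negative of the defender's.

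The model differs from [12] in three ways. The objective is maximin, ranges and payoffs depend on the attacker, and every attack probability $p_v$ is $1$. Remarks 4.5 and 4.6 relate our lower bounds to the payoffs and behavioral model used there.

## 4 Defending Against Multiple Informant-Aware Attackers

### 4.1 Complexity Results

We begin with a tractable case.

**Proposition 4.1.** *If all $w_v\in\{0,1\}$, an optimal strategy can be evaluated on any tips in polynomial time.*

*Proof.* Each profile produces only one possible $\mathbf V$, so we can optimize separately for each $\mathbf V$. Choose $\mathbf x\in\mathcal P_r$ to maximize
$$\sum_{v:w_v=1}\big(P^d_{v,a_v}+c_{v,a_v}x_{a_v}\big)+\sum_{v:w_v=0}\min_{i\in T_v}\big(P^d_{vi}+c_{vi}x_i\big).$$
This is a linear program. ∎

For the rest of this section, fix any rational $w\in(0,1)$. Constants and degrees of polynomials may depend on $w$.

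**Theorem 4.2.** *Given a game and a rational $\zeta$, deciding whether $\mathrm{OPT}\ge\zeta$ is EXP-complete. It is EXP-hard even for $w$-games with all $P^d_{vi}=-1$ and all $R^d_{vi}\in\{1,3,\dots,11\}$.*

By the time hierarchy theorem [11], this problem is not in P.

**Theorem 4.3.** *Given a game with payoffs in $[-1,1]$, a rational $\zeta$, and an integer $1/\varepsilon$ in unary, distinguishing $\mathrm{OPT}\le\zeta$ from $\mathrm{OPT}\ge\zeta+\varepsilon$ is PSPACE-complete. It is PSPACE-hard even for $w$-games.*

Say that a class of games *has compact strategies* if the following holds for some polynomial. For every game $G$ in the class with payoffs in $[-1,1]$, and every $\varepsilon>0$, there is a Boolean circuit of size $\mathrm{poly}(|G|,1/\varepsilon)$ that maps tips and random bits to at most $r$ targets and guarantees $\mathrm{OPT}-\varepsilon$.

**Theorem 4.4.** *If $w$-games have compact strategies, then $\mathrm{PSPACE}=\Sigma_3^p$. If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, then the class of all games has compact strategies.*

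The second statement shows that ruling out compact strategies unconditionally would require proving $\mathrm{PSPACE}\not\subseteq\mathrm{P/poly}$. We prove hardness in Section 4.2. The upper bounds and Theorem 4.4 are proved in Appendix E.

**Remark 4.5.** The hardness in Theorem 4.3 also holds when payoffs depend only on the target, provided attackers have ranges and attack with probabilities $p_v$ as in [12]. See Appendix C.

**Remark 4.6.** Suppose the team gives a quantal response, drawing $a$ with probability proportional to $e^{-\lambda\,\mathrm{DefEU}(\pi,a)}$. If $\pi$ ignores tips, this factors into independent quantal responses. In general this distribution minimizes the defender's expected utility minus entropy$/\lambda$, so her utility is within $(m\ln n)/\lambda$ of $\mathrm{DefEU}(\pi)$. The hardness in Theorem 4.3 therefore holds against such a team, with a polynomially bounded $\lambda$ in the input.

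### 4.2 From Interactive Proofs to Patrols

We pass through two intermediate games. The first isolates the effect of partial reporting.

**Definition 4.7 (guessing game).** A guessing game $\Gamma$ consists of explicitly listed finite coordinate domains and a Boolean circuit recognizing a nonempty set $\mathcal A$ of vectors. The first four coordinates are signs $\beta_1,\dots,\beta_4\in\{\pm1\}$. A hider chooses $z\in\mathcal A$, and each coordinate is revealed independently with probability $w$. A guesser then chooses $g\in[-1,1]^4$ and receives $\sum_j g_j\beta_j$ from the hider. The value is denoted $\mathrm{val}(\Gamma)\in[0,4]$.

**Lemma 4.8.** *Let $\mathcal L\in\mathrm{EXP}$. From an input $I$ one can compute in polynomial time a guessing game $\Gamma$ and a rational $\Delta>0$ such that*
$$I\in\mathcal L\Rightarrow\mathrm{val}(\Gamma)\le4w+\Delta,\qquad I\notin\mathcal L\Rightarrow\mathrm{val}(\Gamma)\ge4w+2\Delta.$$
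*If $\mathcal L\in\mathrm{PSPACE}$, one can also ensure $\Delta\ge1/\mathrm{poly}(|I|)$.*

The proof is deferred to Appendices A and B. The hider encodes one step of a verifier that restarts whenever it accepts. The guesser occasionally learns one of the states involved and must decide whether it comes before or after the step. If the verifier can be kept running forever, a stationary distribution makes the two answers equally likely. Otherwise, a potential function gives the guesser an advantage.

The second game replaces the resource constraint by prices.

**Definition 4.9 (priced game).** A priced game $\mathcal H$ has targets, ranges and reports as in Section 3. Attacker $v$ has a positive integer weight $\bar c_{vi}$ at each $i\in T_v$, and target $i$ has a positive integer price $\theta_i$. After seeing the tips, the defender chooses any $\mathbf x\in[0,1]^n$ and earns $\sum_i x_iL_i(a)$, where
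$$L_i(a)=\sum_{v:a_v=i}\bar c_{vi}-\theta_i.$$
Its maximin value is $\mathrm{val}(\mathcal H)$. Each attacker is either *visible* ($w_v=w$) or *hidden* ($w_v=0$).

**Lemma 4.10.** *Let $\Theta=1+\max_i\theta_i$. A priced game $\mathcal H$ can be turned in polynomial time into a $w$-game whose $\mathrm{OPT}$ is $2\,\mathrm{val}(\mathcal H)$ plus a known integer. All penalties are $-1$, and all rewards are odd and less than $2\max(\Theta,\max\bar c_{vi})$.*

*Proof.* Call a hidden attacker with a one-target range *stationary*. Add a stationary attacker of weight $\Theta-\theta_i$ at each target $i$. Add $n$ reserve targets, each with a stationary attacker of weight $\Theta$. Set $r=n$, $P^d_{vi}=-1$ and $R^d_{vi}=2\bar c_{vi}-1$.

With $m'$ attackers in total, the defender's utility is
$$-m'+2\sum_{i\le n}x_iL_i(a)+2\Theta\cdot(\text{total coverage}).$$
Total coverage is at most $n$. Any $\mathbf x\in[0,1]^n$ can be completed to total coverage $n$ using the reserves. ∎

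The next two lemmas show that priced games can force the attackers to obey an arbitrary circuit while revealing little beyond what the guessing game reveals.

**Lemma 4.11.** *From $\Gamma$ and $\varepsilon\in(0,1)$ one can build, in time $\mathrm{poly}(|\Gamma|,1/\varepsilon)$, a priced game with weights and prices at most $\mathrm{poly}(|\Gamma|,1/\varepsilon)$ and $\mathrm{val}(\Gamma)\le\mathrm{val}(\mathcal H)\le\mathrm{val}(\Gamma)+\varepsilon$.*

**Lemma 4.12.** *From $\Gamma$ one can build in polynomial time an integer $K\le\mathrm{poly}(|\Gamma|)$ and a priced game with weights and prices at most $5$ such that $\mathrm{val}(\mathcal H)=2^{-K}\mathrm{val}(\Gamma)$.*

The proofs are deferred to Appendices C and D.

*Proof of hardness in Theorems 4.2 and 4.3.* Both classes are closed under complement, so it suffices to reduce from the complement of an arbitrary language $\mathcal L$ in the class.

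For $\mathcal L\in\mathrm{EXP}$, apply Lemmas 4.8, 4.12 and 4.10. Then $I\notin\mathcal L$ exactly when $\mathrm{OPT}$ reaches a threshold computable in polynomial time. Since $\Theta\le6$, all rewards are at most $11$.

For $\mathcal L\in\mathrm{PSPACE}$, apply Lemma 4.8, Lemma 4.11 with error $\Delta/2$, and Lemma 4.10. The two cases of $\mathrm{OPT}$ are separated by a gap of at least $\Delta$. The payoffs are polynomially bounded, so the gap remains inverse-polynomial after scaling them into $[-1,1]$. ∎

## 5 Finding a Compact Defender Strategy

We now allow arbitrary $w_v\in[0,1]$. Without patrols, the defender can guarantee $\mathrm{Base}=\sum_v\min_{i\in T_v}P^d_{vi}$. Let $b_{vi}=P^d_{vi}-\min_{j\in T_v}P^d_{vj}\ge0$. For $\tau\ge0$, define
$$\Phi(\tau)=\max_{\mathbf x\in\mathcal P_r}\sum_v\min_{i\in T_v}\big[b_{vi}+c_{vi}x_i+w_v(c_{vi}-\tau)^+\big].$$
Here $\tau$ acts as the price of following a tip.

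> **Algorithm 1: Routine-or-Ambush**
> 1. Find $\tau\ge0$ with $\Phi(\tau)=r\tau$, and a maximizer $\mathbf x$ in $\Phi(\tau)$.
> 2. With probability $2/5$, ignore the tips and play $\mathbf x$.
> 3. Otherwise, cover the targets of the $r$ reported attackers with the largest $c_{v,a_v}$, or of all reported attackers if there are fewer.

The function $\Phi$ is continuous, nonnegative and nonincreasing. The required $\tau$ therefore exists and is the largest one satisfying $\Phi(\tau)\ge r\tau$. The values $c_{vi}$ divide $[0,\infty)$ into at most $mn+1$ intervals. On each, maximizing $\tau$ under this condition is a linear program, so Step 1 takes polynomial time.

**Theorem 5.1.** *In every game of Section 3, the strategy $\pi$ of Algorithm 1 satisfies*
$$\mathrm{DefEU}(\pi)-\mathrm{Base}\ \ge\ \tfrac38\,r\tau\ \ge\ \tfrac18(\mathrm{OPT}-\mathrm{Base}).$$

The proof is deferred to Appendix F. Its main step constructs independent attacker strategies under which each target is used by at most one randomizing attacker. Against these strategies, a tip reveals nothing about anyone else.

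## 6 Discussion and Conclusion

We determined the complexity of maximin patrolling with informants and heterogeneous attackers, both exactly and to inverse-polynomial error. The obstacle to compact strategies is partial reliability. When each attacker is always or never reported, the defender can treat each combination of tips separately. Otherwise, one attack plan can produce many different tips, and her responses to them are coupled.

The hard instances are artificial and use many resources, so they do not show that field instances are difficult. They do rule out a general compact formulation with arbitrary accuracy, unless $\mathrm{PSPACE}=\Sigma_3^p$.

For future work, it would be interesting to find the best constant fraction of the gain that compact strategies can secure. Our lower bounds also leave open the case of identical payoffs with unrestricted ranges, and that of selfish attackers who play an equilibrium among themselves.

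# Appendix

## A Verifier Graphs

A *verifier graph* has states $\{0,1\}^{\ell-1}$ and a start state $u_0$. A circuit labels each state as *choice*, *coin*, *accept* or *reject*, and gives two successors, possibly equal, for each choice or coin state. Every path has at most $H$ steps, and $u_0$ is a coin state.

Define $\mathrm{acc}(u)$ to be $1$ at accept states and $0$ at reject states. At a choice state it is the maximum over the successors, and at a coin state it is their average.

**Lemma A.1.** *Let $\mathcal L\in\mathrm{EXP}$. From $I$ one can compute in polynomial time a verifier graph and its bound $H\le2^{\mathrm{poly}(|I|)}$ such that $\mathrm{acc}(u_0)=1$ if $I\in\mathcal L$ and $\mathrm{acc}(u_0)\le1/2$ otherwise. For $\mathcal L\in\mathrm{PSPACE}$, one can take $H\le\mathrm{poly}(|I|)$.*

*Proof.* It suffices to give a public-coin interactive proof with perfect completeness and soundness error at most $1/2$, whose verifier uses polynomial space and at most $H$ steps. The states are its configurations together with a clock. Reading a prover bit is a choice state, and a deterministic step has equal successors. Invalid or timed-out configurations reject. A dummy initial toss makes $u_0$ a coin state.

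For PSPACE, Shamir's protocol [19] has these properties and runs in polynomial time. For EXP, we include the following standard argument, a scaled-up version of [8].

Simulate a machine for $\mathcal L$ by a radius-one cellular automaton with a finite alphabet $\Sigma$ on a cycle of $2^b$ cells, where $b=\mathrm{poly}(|I|)$. Initially all but the first $|I|+1$ cells are blank. Arrange that $I\in\mathcal L$ exactly when cell $0$ holds a designated symbol at time $2^b$.

Let $F$ be a field of characteristic two with $16b2^b\le|F|\le2^{O(b)}$. Represent symbols by unit vectors in $F^\Sigma$. Let $W_t:F^b\to F^\Sigma$ be the multilinear extension of the configuration at time $t$, and let $\Psi$ be the trilinear extension of the local rule.

Let $E(y,y_1,y_2,y_3)$ be the multilinear extension of the predicate $(y_1,y_2,y_3)=(y-1,y,y+1)$ modulo $2^b$. A finite automaton reading the four binary numbers in parallel recognizes this predicate. Hence $E$ can be evaluated by multiplying $b$ constant-size matrices. We have
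$$W_{t+1}(y)=\sum_{y_1,y_2,y_3\in\{0,1\}^b}E(y,y_1,y_2,y_3)\,\Psi\big(W_t(y_1),W_t(y_2),W_t(y_3)\big),$$
because both sides are multilinear in $y$ and agree on $\{0,1\}^b$.

The summand has degree at most two in each of its $3b$ summation variables. The sum-check protocol [16] therefore reduces a claimed value of $W_{t+1}(y)$ to a claimed value of the summand at a random triple, with error at most $6b/|F|$.

Let $\psi$ be a curve of degree at most two through that triple. The prover sends a vector polynomial of degree at most $2b$, claimed to be $W_t\circ\psi$. The verifier uses it to check the summand, and continues with its claim about $W_t(\psi(\xi))$ for a random $\xi\in F$. This step has error at most $2b/|F|$.

Start from the claim that cell $0$ holds the designated symbol at time $2^b$, and descend to $W_0$. The verifier can evaluate $W_0$ directly because few cells are nonblank. True claims always pass with an honest prover. A false claim survives with probability at most $2^b\cdot8b/|F|\le1/2$. Only $t$ and the data of the current reduction are stored. ∎

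## B Proof of Lemma 4.8

Take the verifier graph of Lemma A.1. Let $D=\lceil6/(w(1-w))\rceil$, and pad the states so that $\ell\ge D$.

**Moves.** A *move* is a triple $(u;u',u'')$ of one of three kinds:

- $u$ is a choice state and $u'=u''$ is one of its successors;
- $u$ is a coin state and $u',u''$ are its two successors;
- $u$ is an accept state and $u'=u''=u_0$.

Suppose $I\in\mathcal L$. Every state with $\mathrm{acc}=1$ has a move that stays among such states. Fix one for each, and consider the finite Markov chain that goes to $u'$ or $u''$ with equal probability. Drawing $u$ from a stationary distribution gives a random move in which
$$u\text{ has the same law as a uniformly chosen one of }u',u''.\tag{1}$$

Suppose $I\notin\mathcal L$. Let $\mathrm{rem}(u)\le H$ be the length of the longest path from $u$ in the verifier graph. Set
$$\gamma=\frac1{3H+2},\qquad f(u)=\gamma\big[\mathrm{rem}(u)+(2H+2)\,\mathrm{acc}(u)\big]\in[0,1].$$
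Every move then satisfies
$$f(u)-\tfrac12\big(f(u')+f(u'')\big)\ge\gamma.\tag{2}$$
Indeed, at choice and coin states, $\mathrm{rem}$ drops by at least one and $\mathrm{acc}$ does not increase on average. At an accept state, the bracket drops from $2H+2$ to at most $H+(H+1)$.

**Parameters.** Let $h$ be the least positive integer with $4^h\ge24\cdot3^D\ell^2h/\gamma$, so that $h=O(\log(\ell H))$. Set
$$N=\ell^2h,\qquad t=\lceil wN\rceil+\ell h.$$
Then $t+\ell\le wN+3N/\ell\le N$. For $B\sim\mathrm{Bin}(N,w)$, write
$$\rho_k=\Pr[B=k],\qquad\delta_1=\Pr[B>t],\qquad\delta_0=\Pr[B\ge t+\ell].$$
Hoeffding's inequality gives $\delta_1\le e^{-2h}$. For $k<t+\ell$,
$$\frac{\rho_{k+1}}{\rho_k}=\frac{(N-k)w}{(k+1)(1-w)}\ge\frac{1-\frac3{\ell(1-w)}}{1+\frac3{\ell w}}\ge1-\frac D{2\ell}\ge e^{-D/\ell}.$$

The sequence $\rho_k$ decreases from $t$ onward, so $\delta_1\le N\rho_t\le Ne^D\rho_{t+\ell}\le Ne^D\delta_0$. By the choice of $h$,
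$$24\delta_1^2\le24e^{-2h}Ne^D\delta_0\le\gamma\delta_0.\tag{3}$$
A mode of $B$ has probability at least $1/(N+1)$ and lies at most $3\ell h$ below $t+\ell$. Thus $\delta_0\ge e^{-3Dh}/(N+1)$.

Set $\Delta=(1-w)\gamma\delta_0$. It can be computed exactly in polynomial time and is at least $(\ell H)^{-O(1)}$.

**The game.** Let $\mathbb F$ be a prime field with $N+\ell<|\mathbb F|\le2(N+\ell)$. A vector $z$ consists of $\beta_1,\dots,\beta_4$ and four *blocks* of $N$ field elements, each element being one coordinate. It belongs to $\mathcal A$ if both of the following hold.

1. Block $j$ lists the values at $1,\dots,N$ of a polynomial of degree less than $t+\ell$. The values of that polynomial at $N+1,\dots,N+\ell$ form a *secret* $(y_j,\mu_j)\in\{0,1\}^{\ell-1}\times\{\pm1\}$.
2. With $\sigma_j=\beta_j\mu_j$, the four pairs $(y_j,\sigma_j)$ are a permutation of $(u,+1),(u,+1),(u',-1),(u'',-1)$ for some move.

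Membership is decidable in polynomial time, and $\mathcal A$ is nonempty because $u_0$ has a move. Any $t+\ell$ entries of a block determine its secret. If the polynomial is uniform given its secret, any $t$ entries are uniform and independent of that secret.

**The case $I\notin\mathcal L$.** If $\beta_j$ is revealed, the guesser sets $g_j=\beta_j$. Otherwise she sets $g_j=\mu_jf(y_j)$ when at least $t+\ell$ entries of block $j$ are revealed, and $g_j=0$ when fewer are. By (2), against every $z\in\mathcal A$ she earns
$$4w+(1-w)\delta_0\sum_j\sigma_jf(y_j)\ge4w+2\Delta.$$

**The case $I\in\mathcal L$.** The hider draws a move satisfying (1) and permutes its four signed states uniformly. He draws independent uniform signs $\mu_j$ and sets $\beta_j=\sigma_j\mu_j$. He then draws the four polynomials independently and uniformly given their secrets.

Fix $j$. By (1), $\sigma_j$ is uniform and independent of $y_j$. Hence $\beta_j$ is uniform given $(y_j,\mu_j)$. Every other $\beta_k$ is masked by its own independent sign $\mu_k$. The whole vector $\beta$ is therefore uniform and independent of any one secret.

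Condition on the set of revealed coordinates. Suppose at most one block has more than $t$ revealed entries. The revealed entries of the other blocks are then independent noise, so every unrevealed $\beta_j$ has conditional mean zero.

The remaining event has probability at most $6\delta_1^2$ and is independent of which $\beta_j$ are revealed. By (3), every guesser earns at most
$$4w+4(1-w)\cdot6\delta_1^2\le4w+\Delta.\qquad∎$$

## C Proof of Lemma 4.11

**Variables and clauses.** Take a fan-in-two circuit for $\mathcal A$ with $S$ nodes, counting input bits. Let $d$ be the least integer with $4Sw^d\le\varepsilon$. The *variables* are the coordinates of $z$ and $d$ bits for each node. The XOR of a node's bits represents its value.

We require that each input node agrees with $z$, each gate is evaluated correctly, and the output is $1$. Each requirement involves at most $3d$ bits, or $d$ bits and one coordinate. Express it by *clauses*, each forbidding one assignment to those variables. There are $\mathrm{poly}(|\Gamma|,1/\varepsilon)$ clauses. Let $C$ be their number plus one, and let $M=\lceil8/w\rceil$.

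**The game.** For each variable $y$ and value $\alpha$, create a *literal target* $(y,\alpha)$ of price $MC$. For $j\le4$ and $\alpha=\pm1$, create a *bet target* $B_{j,\alpha}$ of price $1$. There are three kinds of attackers.

- Each variable $y$ has a visible attacker of weight $MC$, whose range consists of the targets $(y,\alpha)$. His choice assigns a value to $y$.
- Each clause forbidding $y_1=\alpha_1,\dots,y_k=\alpha_k$ has a hidden attacker of weight $M$, with range $\{(y_i,\alpha_i):i\le k\}$.
- Each pair $(j,\alpha)$ has a hidden *runner*. He chooses between $B_{j,\alpha}$, with weight $2$, and the literal target $(\beta_j,\alpha)$, with weight $M$.

A profile has a *conflict* if a hidden attacker shares a target with a visible one. In a profile without conflicts, every clause holds, so $z\in\mathcal A$. Moreover, runner $(j,\alpha)$ must be at $B_{j,\alpha}$ whenever $\beta_j=\alpha$. Hence $L_{B_{j,\alpha}}\ge\alpha\beta_j$.

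**Lower bound.** The defender covers every literal target at which an attacker is reported. This never loses anything, and it earns at least $wM\ge8$ in expectation if there is a conflict.

She also feeds the reported coordinates of $z$ to an optimal guessing strategy, extended arbitrarily to impossible observations. Given its output $g$, she covers $B_{j,\alpha}$ with probability $(\alpha g_j)^+$. These bets always earn at least $-4$. Without conflicts they earn at least
$$\sum_{j,\alpha}(\alpha g_j)^+\alpha\beta_j=\sum_jg_j\beta_j.$$
Her expected total is therefore at least $4\ge\mathrm{val}(\Gamma)$ with a conflict, and at least $\mathrm{val}(\Gamma)$ without one.

**Upper bound.** Draw $z$ from an optimal hider distribution. Split each node value independently into $d$ uniform bits with the correct XOR. Send each clause attacker to a target in his range with no visible attacker. Send runner $(j,\alpha)$ to $B_{j,\alpha}$ exactly when $\beta_j=\alpha$.

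Then $L_i\le0$ on every literal target, and $L_{B_{j,\alpha}}=\alpha\beta_j$. The defender earns at most $\sum_jg_j\beta_j$, where $g_j=x_{B_{j,+1}}-x_{B_{j,-1}}\in[-1,1]$.

Unless all $d$ bits of some node are reported, the reported node bits are uniform and independent of $z$. In that case $g$ is a randomized guessing strategy and earns at most $\mathrm{val}(\Gamma)$ in expectation. The exceptional event has probability at most $Sw^d$. Hence $\mathrm{val}(\mathcal H)\le\mathrm{val}(\Gamma)+\varepsilon$. ∎

*Proof of Remark 4.5.* The weights factor as $\bar c_{vi}=p_v\bar c_i$. Here $\bar c_i=MC$ on literal targets and $\bar c_i=2C$ on bet targets, while $p_v=1$ for visible attackers and $p_v=1/C$ for hidden ones.

In Lemma 4.10, give the reserve targets $\bar c_i=1$. Replace each stationary attacker of weight $k$ at target $i$ by $k$ attackers with $p_v=1/\bar c_i$. Use the common payoffs $P^d_i=-1$ and $R^d_i=2\bar c_i-1$.

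A hidden attacker who attacks $i$ independently with probability $p_v$ contributes $-p_v+2p_v\bar c_ix_i$. Thus all utilities change by the same known constant. ∎

## D Proof of Lemma 4.12

We now let hidden attackers evaluate the circuit. The defender audits them only when every coordinate of $z$ is reported. Since this is rare, we also shrink the stakes of the bets.

**The circuit.** Number its nodes $1,\dots,S$ in topological order. The $n_0$ input nodes are the coordinates of $z$. Every other node $y$ applies a function $\varphi_y$ either to one earlier node with a finite domain or to two distinct earlier Boolean nodes. Unary nodes allow copying and extraction of bits, so we may assume that every node feeds at most two others. Node $S$ is not an input, and it equals $1$ if $z\in\mathcal A$ and $0$ otherwise.

Create a literal target $(y,\alpha)$ of price $5$ for each node and value. Add the following attackers.

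- Each input node $y$ has a visible attacker of weight $5$, whose range consists of the targets $(y,\alpha)$.
- Each other node $y$ has a hidden attacker for every assignment $\boldsymbol\alpha$ to its arguments. He may choose $(y,\varphi_y(\boldsymbol\alpha))$ with weight $5$, or one of the argument literals specified by $\boldsymbol\alpha$ with weight $1$.
- A hidden *sentinel* of weight $1$ has range $\{(S,0)\}$.
- Each pair $(j,\alpha)$ has a hidden runner. He may choose $(\beta_j,\alpha)$ with weight $1$, or the target $t_0$ of the chain below with weight $2$.

At most five attackers have a weight-one option at any literal target: two for each node it feeds, and one runner or sentinel.

**The chains.** For each $(j,\alpha)$, create targets $t_0,\dots,t_K$. The last has price $1$ and the others have price $3$. For $1\le k\le K$, a hidden *link* $k$ chooses between $t_{k-1}$, with weight $4$, and $t_k$, with weight $2$. Regard the runner as link $0$.

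Let $J_k=1$ if link $k$ is at $t_k$, and $J_k=-1$ otherwise. Then $L_{t_k}=J_k-2J_{k+1}$ for $k<K$, and $L_{t_K}=J_K$. In every profile the following sum telescopes:
$$\sum_{k=0}^K2^{k-K}L_{t_k}=2^{-K}J_0.\tag{4}$$
Choose $K=O(S)$ so that $\tfrac12w^{n_0}10^{-S}\ge8\cdot2^{-K}$.

**Faulty profiles.** The visible attackers determine $z$, and hence the correct value $\alpha_y$ of every node. Call the targets $(y,\alpha_y)$ *true*. The *due* attacker of a non-input node is the one indexed by the correct values of its arguments. The due attacker of an input node is its visible attacker.

A profile is *faulty* if some attacker uses a weight-one option at a true target. In a profile that is not faulty, the sentinel forces $z\in\mathcal A$. The runners force $J_0\ge\alpha\beta_j$ in chain $(j,\alpha)$.

**Lower bound.** When all $n_0$ visible attackers are reported, the defender *audits*: she covers each true target $(y,\alpha_y)$ with probability $10^{-y}$.

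The due attacker of $y$ cancels the price of that target if he is there. His absence costs her at most $5\cdot10^{-y}$. If he is absent, however, he stands with weight one on a true target of some node $y'<y$. There he contributes $10^{-y'}\ge10\cdot10^{-y}$, at least twice the cost.

The audit therefore earns at least half the total contribution of weight-one attackers on true targets. This is always nonnegative. For a faulty profile, its expectation is at least $\tfrac12w^{n_0}10^{-S}\ge8\cdot2^{-K}$.

On all tips, she also runs an optimal guessing strategy to obtain $g$. She covers $t_k$ in chain $(j,\alpha)$ with probability $2^{k-K}(\alpha g_j)^+$. By (4), these bets always earn at least $-4\cdot2^{-K}$. If the profile is not faulty, they earn at least $2^{-K}\sum_jg_j\beta_j$. In both cases her expected total is at least $2^{-K}\mathrm{val}(\Gamma)$.

**Upper bound.** Draw $z$ from an optimal hider distribution. Send every due attacker to the true target of his node. Send every other gate attacker to an argument literal that is not true. Send runner $(j,\alpha)$ to $t_0$ exactly when $\beta_j=\alpha$, so that $J_0=\alpha\beta_j$.

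Every true target then carries weight exactly $5$, and every other literal target carries weight at most $5$. Covering literal targets gains nothing.

Given $z$, randomize the links so that $\mathsf E[J_k\mid z]=2^{-k}J_0$. Then
$$\mathsf E[L_{t_k}\mid z]=0\quad(k<K),\qquad \mathsf E[L_{t_K}\mid z]=2^{-K}\alpha\beta_j.$$
The tips are independent of the links given $z$. Let $g_j$ be the coverage of $t_K$ in chain $(j,+1)$ minus its coverage in chain $(j,-1)$. This is a guessing strategy, so the defender earns at most
$$2^{-K}\,\mathsf E\sum_jg_j\beta_j\le2^{-K}\mathrm{val}(\Gamma).\qquad∎$$

## E Upper Bounds and Proof of Theorem 4.4

**Membership in EXP.** $\mathrm{OPT}$ is the value of a linear program with a coverage vector for each combination of tips and a utility constraint for each profile. Its size is singly exponential.

**Membership in PSPACE.** We construct a strategy with guarantee at least $\mathrm{OPT}-\varepsilon$. Let $\eta=\varepsilon/(4m)$, and let $K$ be the least power of two that is at least $mn/\eta^2$. For $k=1,\dots,K$, define
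$$\omega_k(a)=\prod_{j<k}\big(1+\eta\,\mathrm{loss}_j(a)\big),\qquad\mathrm{loss}_k(a)=\frac{m-\mathrm{DefEU}(\pi_k,a)}{2m}\in[0,1].$$
Here $\pi_k$ is the best response to the distribution proportional to $\omega_k$. On tips $\mathbf V$, it covers the $r$ targets $i$ with the largest values of
$$\sum_{a\text{ consistent with }\mathbf V}\omega_k(a)\sum_{v:a_v=i}c_{vi},$$
breaking ties by index.

The expected loss of $\pi_k$ under that distribution is at most $\mathrm{loss}^*=(m-\mathrm{OPT})/(2m)$. For every $a$, it follows that
$$\exp\Big((\eta-\eta^2)\sum_k\mathrm{loss}_k(a)\Big)\le\omega_{K+1}(a)\le\sum_{a'}\omega_{K+1}(a')\le n^me^{\eta K\,\mathrm{loss}^*}.$$
The average loss is therefore at most $\mathrm{loss}^*+2\eta$. The uniform mixture of $\pi_1,\dots,\pi_K$ guarantees $\mathrm{OPT}-\varepsilon$.

To compute $\pi_k(\mathbf V)$, enumerate the profiles and compute each $\omega_k(a)$ recursively. To compute $\omega_k(a)$, enumerate the indices $j<k$ and the reported sets, and evaluate $\pi_j$ recursively. The recursion has depth $O(K)$, and all numbers have a common denominator of polynomial length. Polynomial space thus suffices to evaluate each $\pi_k$ and the guarantee of the mixture. Running this procedure with $\varepsilon/2$ solves the problem in Theorem 4.3.

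**Proof of Theorem 4.4.** If $\mathrm{PSPACE}\subseteq\mathrm{P/poly}$, the map $(k,\mathbf V)\mapsto\pi_k(\mathbf V)$ has polynomial-size circuits. Choosing $k$ with random bits gives compact strategies.

Now suppose $w$-games have compact strategies, and consider the promise problem in Theorem 4.3. Truncate every circuit's output to $r$ targets, so that every circuit defines a strategy.

- If $\mathrm{OPT}\ge\zeta+\varepsilon$, some polynomial-size circuit earns at least $\zeta+\varepsilon/2$ against every profile.
- If $\mathrm{OPT}\le\zeta$, every circuit earns at most $\zeta$ against some profile.

Given a circuit and a profile, sampling distinguishes these two utility bounds in polynomial time with bounded error. By Lautemann's argument [13], which applies to promise problems, some $\Pi_2^p$ predicate is true under the first bound and false under the second. Prefixing it with "there is a circuit such that for every profile" places the problem in $\Sigma_3^p$. The problem is PSPACE-hard, so $\mathrm{PSPACE}=\Sigma_3^p$. ∎

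## F Proof of Theorem 5.1

Let $\tau$ and $\mathbf x$ be as in Algorithm 1, and write $d_{vi}=b_{vi}+w_v(c_{vi}-\tau)^+\ge0$.

**The algorithm gains at least $3r\tau/8$.** If $N$ is a sum of independent Bernoulli variables, then
$$\mathsf E\min(N,r)\ge r\big(1-e^{-\mathsf EN/r}\big)\ge(1-1/e)\min(\mathsf EN,r).\tag{5}$$
For the first inequality, throw each success into one of $r$ uniformly random bins and count the nonempty bins. The second follows from concavity and monotonicity.

Fix a profile $a$, and let $N_s$ count the reported attackers with $c_{v,a_v}>s$. The ambush intercepts attacks whose values $c_{v,a_v}$ sum to at least $\int_0^\infty\min(N_s,r)\,ds$.

If $\mathsf EN_\tau\ge r$, apply (5) on $[0,\tau]$. Otherwise apply it on $[\tau,\infty)$. In either case, the expected sum is at least
$$(1-1/e)\min\Big(r\tau,\ \sum_vw_v(c_{v,a_v}-\tau)^+\Big).$$
Both $2/5$ and $\tfrac35(1-1/e)$ exceed $3/8$. Therefore
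$$\mathrm{DefEU}(\pi,a)-\mathrm{Base}\ge\tfrac38\min\Big(r\tau,\ \sum_v\big(d_{v,a_v}+c_{v,a_v}x_{a_v}\big)\Big)=\tfrac38r\tau,$$
since the last sum is at least $\Phi(\tau)=r\tau$.

**No strategy gains more than $3r\tau$.** Let $q_v$ be a distribution on $T_v$ for each $v$, and put $\Lambda_i(q)=\sum_vc_{vi}q_{vi}$. Write $\mathrm{top}_r$ for the sum of the $r$ largest coordinates. By the minimax theorem,
$$\Phi(\tau)=\min_q\Big[\sum_{v,i}q_{vi}d_{vi}+\mathrm{top}_r(\Lambda(q))\Big].$$
Fix the vector $\Lambda$ of a minimizer. Among all $q$ with this $\Lambda$, choose a vertex minimizing $\sum q_{vi}d_{vi}$. It is also a minimizer.

The equality constraints have one row per attacker and one per target. The columns $(v,i)$ in the support of a vertex are linearly independent, and each meets only rows $v$ and $i$. Thus any $k$ support pairs meet at least $k$ rows. By Hall's theorem, we can give each support pair an *owner*, either $v$ or $i$, so that nobody owns two pairs.

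Define $q'$ as follows. If $v$ owns a pair of mass at least $1/2$, he attacks that target with certainty. Otherwise, condition $q_v$ on the pairs he does not own. Then $q'\le2q$. All pairs used by attackers of the second kind are owned by their targets, so each target is used by at most one such attacker.

Let the attackers play $q'$ independently. Set $Z_i=c_{vi}$ if an attacker $v$ of the second kind is reported at $i$, and $Z_i=0$ otherwise. By independence,
$$\mathsf E\Big[\sum_{v:a_v=i}c_{vi}\ \Big|\ \mathbf V\Big]\le\Lambda_i(q')+Z_i.$$
Every $\mathbf y\in\mathcal P_r$ satisfies $\sum_iy_iZ_i\le r\tau+\sum_i(Z_i-\tau)^+$. Also,
$$\mathsf E\sum_i(Z_i-\tau)^+\le\sum_{v,i}q'_{vi}w_v(c_{vi}-\tau)^+.$$
Combining these bounds gives
$$\mathrm{OPT}-\mathrm{Base}\le\sum_{v,i}q'_{vi}d_{vi}+\mathrm{top}_r(\Lambda(q'))+r\tau\le2\Phi(\tau)+r\tau=3r\tau.\qquad∎$$
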